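# The cost of vertex misalignment for changepoint localization in the Atlanta model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Atlanta model of Chen et al. (2026), the latent positions of a dynamic network are random walks on $N$ states whose jump rate changes while their marginal distribution does not. The Euclidean mirrors studied there lose the changepoint when the vertices are shuffled. We show that the shuffled networks retain it. For a fixed number of networks, we find the minimax rate for estimating the mirror for every number $n$ of vertices, every $N$, and every shuffled fraction. As $N\to\infty$, consistent estimation is possible exactly when $N=o(n)$, whether all labels are known or none is. If the states are bounded away from zero, the condition becomes $N=o(n^{5/8})$ without labels and $N=o(n^{3/4})$ with them. For series of any length, we localize the changepoint from degree histograms. The resulting threshold for exact localization is optimal up to a constant or, in some regimes, a logarithm.

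## 1 Introduction

A changepoint in a network time series may alter the distribution of each network, or only the dependence between successive networks. Changes of the first kind can be found by comparing estimated latent position distributions (Madrid Padilla et al., 2022). Changes of the second kind are visible in the Euclidean mirror of Athreya et al. (2025), which applies classical multidimensional scaling (CMDS) to dissimilarities between times. Chen et al. (2024) and Ezoe and Hisano (2026) localize changepoints from such trajectories. The underlying dissimilarities follow each vertex through time, so they require a vertex alignment.

Chen et al. (2026) introduced the Atlanta model to study what happens when that alignment fails. Their main result on it, Theorem 5, concerns population-level mirrors. With aligned vertices and a fixed number of networks, a rescaled mirror converges, as the number of states grows, to a piecewise linear function $\psi_Z$ that bends at the changepoint. The fully shuffled, Wasserstein and average-degree mirrors do not depend on the changepoint. The authors conclude that alignment is necessary for localization in this model.

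We replace this comparison of particular dissimilarities with finite-sample bounds over all estimators, and the conclusion changes. Both $\psi_Z$ and the exact changepoint can be recovered from fully shuffled adjacency matrices. In the regime of their theorem, $\psi_Z$ can be estimated consistently without labels whenever it can be with them. Misalignment does affect the rate, and we determine by how much.

Our estimator uses fluctuations of counts. This idea goes back to Smoluchowski (see Chandrasekhar, 1943), and Bernstein and Sheldon (2016) use it to estimate a fixed Markov chain from a long series of noisy aggregate counts. Li et al. (2026) exploit cancellation between two unlabeled snapshots to estimate a transport map. Dependence between two unmatched samples is the subject of the broken sample problem (Bai and Hsing, 2005; Jiao et al., 2025). For networks, Dan (2026) finds the cost of misalignment in two-sample testing with independent graphs. In our problem the graphs are dependent, the state space grows, and the states are seen only through edges, often too noisily to be told apart. We know of no earlier recovery guarantee or minimax bound for the shuffled Atlanta model.

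The proofs borrow two further ideas. Averaging over time before squaring is the pre-averaging method of Jacod et al. (2009); the corresponding time scale for one noisy diffusion appears in Gloter and Jacod (2001). Our bound on what a histogram reveals about one vertex uses the blanket decomposition of Balle et al. (2019); see also Feldman et al. (2021).

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $\wedge$ and $\vee$ denote minimum and maximum. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The squared Hellinger distance is $\mathsf h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. For symmetric $\Sigma$, $\operatorname{tr}(\Sigma-z)_+$ is the sum of the positive eigenvalues of $\Sigma-zI$. Unless stated otherwise, constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on the model constants $a,c_A,\beta$ of Section 3.

## 2 Vertex misalignment: fluctuations and histograms

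Let $\{X_t^i\}_t$, $i\in[n]$, be independent copies of a latent position process with values in $[0,1]$. Given these, the adjacency matrices $\mathbf A_1,\dots,\mathbf A_m$ are independent random dot product graphs: the edges are independent, and $\{i,j\}$ is present at time $t$ with probability $X_t^iX_t^j$.

### 2.1 What survives shuffling

**Definition 1** ($\alpha$-shuffled series; Chen et al., 2026). Let $\alpha\in[0,1]$ and $n_0=n-\lfloor\alpha n\rfloor$. The first $n_0$ vertices, called *seeds*, keep their labels. The others are relabeled by a uniform random permutation, independently at each time.

Shuffling does not make the networks independent. Suppose $X_s$ and $X_t$ have the same law. For bounded vector-valued $f$, the differences $f(X_t^i)-f(X_s^i)$ are then independent and centered, so

$$
\frac1n\,\mathbb E\Big\|\sum_i f(X_t^i)-\sum_i f(X_s^i)\Big\|^2=\mathbb E\|f(X_t)-f(X_s)\|^2. \tag{1}
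$$

The statistic on the left needs no labels. For $f(x)=x$, the right side is the squared distance $d_{MV}^2$ that defines the *aligned* mirror. A scalar $f$ gives a noisy estimate, but the statistic concentrates if $f$ has many coordinates with nearly disjoint supports.

### 2.2 What shuffling conceals

Two facts limit what any method can do. First, the shuffled graphs are no more informative than histograms of independent binomial variables.

**Proposition 1.** *Given the latent positions, let $Y_t^i\sim\mathrm{Bin}(n-1,X_t^i)$ be independent. The $\alpha$-shuffled series can be constructed so that its law, given all $X_t^i$ and $Y_t^i$, depends only on the values $(Y_t^i)_{i\le n_0}$ and the multisets $\{Y_t^i:i>n_0\}$, $t\in[m]$.*

Second, the total sensitivity of such a histogram does not grow with the number of its members.

**Proposition 2.** *Let $0<x_-<x_+\le\bar x<1$, $\delta>0$ and $\varrho=n\delta^2/x_-$. For $i$ in a finite set, let $z_i,z_i'\in[x_-,x_+]$ satisfy $|z_i-z_i'|\le\delta$. Let $P$ be the law of the multiset of independent $\mathrm{Bin}(n-1,z_i)$ variables, and let $P^{(i)}$ be its law when $z_i$ alone is replaced by $z_i'$. Then $\mathsf h^2(P,P^{(i)})\le C\varrho$. If $\varrho\le1$, then also*

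$$
\sum_i\mathsf h^2(P,P^{(i)})\le C\varrho\big(1+x_+\sqrt{n/x_-}\big).
$$

*The constant $C$ depends only on $\bar x$.*

## 3 A return to Atlanta

Chen et al. (2026) define their model with lowest state $0$ and simulate it with lowest state $0.1$. Their distances between latent positions are unaffected by this shift. The statistical limits are affected, so we treat both versions.

**Model 1** (Atlanta model). Fix $0\le a<a+c_A<1$. Let $n,N\ge2$, $m\ge3$ and $\delta=c_A/(N-1)$. The states are $x_k=a+k\delta$, $0\le k<N$, and $X_0$ is uniform on them. At step $t$ the process moves to each adjacent state with probability $p_t$, and otherwise stays put. Here $p_t=p$ for $t\le\tau$ and $p_t=q$ for $t>\tau$. The target mirror is

$$
\psi_Z(t/m)=\frac1m\sum_{u=1}^t p_u,\qquad t\in[m].
$$

Fix $\beta\in(0,1/8]$. Let $\Theta$ be the set of $(p,q,\tau)$ with $p\ne q$ in $[\beta,\frac12-\beta]$, $2\le\tau\le m-1$ and $\beta m\le\tau\le(1-\beta)m$. Write $\kappa=|p-q|$. Estimators see the $\alpha$-shuffled series and may be randomized. They know $a,c_A,N,\alpha,\beta$, but not $p,q,\tau$.

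**Definition 2** (Information indices). Let $r=n/N^2$ and $N_*=N\wedge\sqrt n$. Put $\Lambda=\log(e+m\wedge r^{-1/2})$, except that $\Lambda=1$ when $a>0$ and $m\le r^{-1/2}$. Define

$$
\begin{aligned}
a=0:&\quad \mathcal I=(n_0+N)(1\wedge r), &\bar{\mathcal I}&=(\Lambda n_0+N)(1\wedge r);\\
a>0:&\quad \mathcal I=(n_0+N_*)\min\{1,r,m^2r^2\}, &\bar{\mathcal I}&=(n_0+\Lambda N_*)\min\{1,r,m^2r^2\}.
\end{aligned}
$$

The quantity $r$ is the squared ratio of one jump to the error $n^{-1/2}$ with which a graph reveals a latent position. When $a>0$, the shuffled vertices count together as $N_*$ seeds, which is the number of distinguishable positions. When $a=0$, degrees are less noisy near the origin, and about $n/N$ of the lowest states remain distinguishable even for $N\gg\sqrt n$.

Our first theorem treats a fixed number of networks, as in Theorem 5(i) of Chen et al. (2026). All proofs are in Appendix A.

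**Theorem 1.** *Fix $m$. For all $n,N\ge2$ and $\alpha\in[0,1]$,*

$$
\inf_{\hat\psi}\ \sup_\Theta\ \mathbb E\max_{t\in[m]}\big|\hat\psi(t/m)-\psi_Z(t/m)\big|^2\ \asymp\ 1\wedge\frac1{\mathcal I},
$$

*with constants that may also depend on $m$. The same rate holds if the loss is minimized over translations and reflections of $\hat\psi$.*

In the original model ($a=0$) under full shuffling, the risk is therefore of order $1\wedge(1/N+N/n)$. If $N\to\infty$, the risk tends to zero exactly when $N=o(n)$, and this condition is the same for every $\alpha$.

The second theorem allows any number of networks.

**Theorem 2.** *The following hold on $\Theta$ for all $n,N,m,\alpha$.*

*i. There is an estimator with $\mathbb P(\hat\tau\ne\tau)\le C/(\kappa^2\mathcal I)$. If $a>0$, it also satisfies, for every integer $h\ge1$,*

$$
\mathbb P(|\hat\tau-\tau|\ge h)\le\frac C{\kappa^2}\Big(\frac1{h^2\mathcal I}+\frac1{n_0+N_*}\Big).
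$$

*ii. The laws of the series under $(p,q,\tau)$ and $(p,q,\tau+h)$ are within total variation distance $C\kappa h\sqrt{\bar{\mathcal I}}$.*

*iii. Suppose $a=0$ and $N\ge n$. For each integer $1\le h\le N/\sqrt n$, there is an estimator that uses no labels and satisfies $\mathbb P(|\hat\tau-\tau|\ge h)\le CN/(\kappa^2nh)$. For every $\alpha$ and $h$, the distance in (ii) is at most $C\kappa h(n/N)\log N$.*

Thus $\tau$ is recovered exactly if $\kappa^2\mathcal I\to\infty$. If $\kappa^2\bar{\mathcal I}\to0$, no method does asymptotically better than a coin toss between two adjacent candidates. The two indices have the same order in each of these cases:

- $a=0$ and $\alpha=1$;
- $m$ is bounded;
- $N\le\sqrt n$;
- $a>0$ and $m\le N/\sqrt n$.

For $n,N\to\infty$, the condition $\mathcal I\to\infty$ reads as follows.

| | Fully shuffled | Aligned |
|---|---|---|
| $a=0$, any $m$ | $N=o(n)$ | $N=o(n)$ |
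| $a>0$, $m$ fixed | $N=o(n^{5/8})$ | $N=o(n^{3/4})$ |
| $a>0$, $m\ge N/\sqrt n$ | $N=o(n^{3/4})$ | $N=o(n)$ |

Beyond these thresholds, with $p\ne q$ fixed, Theorem 2 gives the best possible error up to logarithmic factors. It is $m\wedge\mathcal I^{-1/2}$ time steps when $a>0$, and $m\wedge(N/n)$ when $a=0$.

## 4 Estimators

We apply (1) to a smoothed histogram of degrees. Let $C_0$ and $C_1$ be large constants and $c_1$ a small one, chosen in this order in the proofs. The bin width is $w=\ell\delta$, where

$$
\ell=1\ \text{ if }a=0,\qquad \ell=\big\lceil\delta^{-1}\sqrt{C_0/n}\,\big\rceil\ \text{ if }a>0.
$$

For Theorem 2(iii), take $\ell=h$ instead and treat $n_0$ as zero. The averaging length is $L=1$ for mirror estimation and $L=\lceil c_1(\ell\wedge m)\rceil$ for localization.

The number of bins $K_0$ is the largest integer such that

$$
K_0\ell\le N-1,\qquad C_0(a+K_0w)\le nw^2 .
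$$

If no $K_0\ge1$ qualifies, the upper bounds are trivial and we return a fixed guess. Otherwise put $v=K_0w$, $K=K_0\vee n_0v$, $\mu=a+c_A/2$ and $\lambda=n\mu/4$. Define $f=(f_1,\dots,f_{K_0})$ by

$$
f_k(y)=\varphi\Big(\frac{y/\lambda-a}{w}-k\Big),\qquad\varphi(z)=(1-z^2)_+^3 .
$$

**Algorithm 1** (Degree fluctuations).

1. At each time $t$, toss fair coins $\chi_t^i$ to divide the vertices into *probes* ($\chi_t^i=1$) and *references* ($\chi_t^i=0$).
2. Let $\hat S_t^2$ be twice the number of edges among the references, and put $\rho_t=\lambda/(\lambda\vee\hat S_t)$.
3. Keep each probe–reference edge independently with probability $\rho_t$. Let $D_t^i$ count the kept edges at probe $i$.
4. If $K=K_0$ (the *pooled* case), set $Z_t=\sum_i\chi_t^if(D_t^i)$ and $n'=n$. Otherwise (the *seeded* case), set $Z_t=(\chi_t^if(D_t^i))_{i\le n_0}$ and $n'=n_0$.
5. For $t_-:=L+1\le t\le t_+:=m-L+1$, output

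$$
R_t=C_1\wedge\frac{L\|\Delta_t\|^2}{n'v},\qquad \Delta_t=\frac1L\sum_{u=t}^{t+L-1}(Z_u-Z_{u-L}).
$$

Shuffling does not affect the law of this output. The next result shows that $R_t$ tracks a weighted sum of the nearby jump rates.

**Proposition 3.** *Suppose $K_0\ge1$. There are a polynomial $g$ and a number $\Gamma\asymp L/\ell^2$, neither depending on $(p,q,\tau)$, such that $g_t:=g(p_{t-L+1},\dots,p_{t+L-1})$ satisfies $\mathbb E(R_t-g_t)^2\lesssim1/K$. Moreover, for $|s-t|<L$ and all arguments in $[0,\frac12]$,*

$$
\Big|\frac{\partial g_t}{\partial p_s}-\Gamma\Big(1-\frac{|s-t|}L\Big)^2\Big|\lesssim\Gamma(L-1)\Big(\frac1{\ell^2}+\frac1{K_0\ell}\Big). \tag{2}
$$

For $L=1$, (2) says that $g_t=g(0)+\Gamma p_t$. Let $\hat p_t$ be $(R_t-g(0))/\Gamma$ clipped to $[0,\frac12]$, set $\hat p_1=\hat p_2$, and define

$$
\hat\psi(t/m)=\frac1m\sum_{u\le t}\hat p_u .
$$

Up to centering and sign, $\hat\psi$ is the CMDS mirror of the dissimilarity $\hat d(s,t)=m^{-1}\sum_{s<u\le t}\hat p_u$, $s\le t$.

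**Algorithm 2** (Localization).

1. Put $\bar R=(R_{t_-}+R_{t_+})/2$ and $\varsigma=\operatorname{sign}(R_{t_+}-R_{t_-})$.
2. Output a minimizer $\hat\tau$ of $\varsigma\sum_{t=t_-}^k(R_t-\bar R)$ over $t_-\le k<t_+$.

## 5 Conclusion and discussion

A changepoint that leaves every marginal distribution unchanged can still be found without vertex labels, because the empirical distributions at successive times remain dependent. In the Atlanta model, the cost of losing the labels is that the effective sample size falls from the number of vertices to the number of distinguishable latent positions.

Some questions remain. Outside the four cases listed after Theorem 2, the upper and lower bounds can differ by a logarithm. We have not determined the localization rate for weak changes in long series, such as when $N$ is fixed, $\alpha=1$ and $m\to\infty$. The estimators use the known state space and their constants are not optimized, so we make no claim about their performance at the sizes simulated by Chen et al. (2026).

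## Appendix A. Proof of theoretical results

Call a pair of adjacent states a *bond*. The transition matrix is $T_p=I-p\mathcal L$, where $\mathcal L$ is the Laplacian of the path formed by the bonds. Its eigenvalues lie in $[-1,1]$. Since $T_p$ is symmetric, the time-reversed walk is a walk of the same kind. Inner products of functions of states are taken under the uniform law.

The walk can be *unfolded*. Its index is the image of a walk on $\mathbb Z$, with steps $1,-1,0$ of probabilities $p_t,p_t,1-2p_t$, under the $2N$-periodic map that sends $k$ and $-1-k$ to $k$ for $0\le k<N$. This map is 1-Lipschitz.

### A.1 Proof of Propositions 1 and 2

*Proof of Proposition 1.* Fix $t$. For ordered pairs $i\ne j$, take independent $B_{ij}\sim\mathrm{Bernoulli}(X_t^i)$. Set $A_{ij}=B_{ij}B_{ji}$ and $Y_t^i=\sum_{j\ne i}B_{ij}$. These have the required laws. Given the row sums, the rows of $B$ are independent and uniform among 0–1 rows with those sums, whatever the latent positions.

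This rule for generating $\mathbf A_t$ from $Y_t$ commutes with relabeling. The shuffled graph is therefore obtained by applying it to a shuffled copy of $Y_t$, whose law depends only on the stated data. ∎

*Proof of Proposition 2.* Since $\mathsf h^2\le2$, we may assume $\varrho\le1$, that is, $\delta\le\sqrt{x_-/n}$. Divide $[x_-,x_+]$ into at most $1+x_+\sqrt{n/x_-}$ cells of length at most $\sqrt{x_-/n}$. It suffices to show that $\mathsf h^2(P,P^{(i)})\lesssim\varrho/k$ when the cell of $z_i$ contains $k$ of the points $z_j$.

Enlarge this cell by $\delta$ on each side, within $[x_-,x_+]$, to obtain $[y_0,y_1]$. Write $B_z=\mathrm{Bin}(n-1,z)$. For $y,z,z'\in[y_0,y_1]$, put $\zeta=(z-y)/\sqrt{y(1-y)}$ and define $\zeta'$ likewise. Then $\sum B_zB_{z'}/B_y=(1+\zeta\zeta')^{n-1}$ and $n(\zeta^2\vee\zeta'^2)\le C$. Hence

$$
\sum\frac{(B_z-B_{z'})^2}{B_y}=\sum_{j\ge1}\binom{n-1}j(\zeta^j-\zeta'^j)^2\le n(\zeta-\zeta')^2\sum_{j\ge1}\frac{j^2C^{j-1}}{j!}\lesssim\frac{n(z-z')^2}{x_-}. \tag{3}
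$$

Write $B_{y_0}\wedge B_{y_1}=\gamma Q$, with $Q$ a probability measure. By (3), $\gamma\ge\frac12(1+\chi^2(B_{y_1},B_{y_0}))^{-1}\ge c$. Each binomial probability is log-concave in $z$, so $B_z\ge\gamma Q$ for all $z\in[y_0,y_1]$.

Each of the other $k-1$ variables in the cell may thus be drawn from $Q$ with probability $\gamma$, and from a residual law otherwise. Reveal which $l$ of them were drawn from $Q$. Reveal also the values of all variables except these and the $i$th. This can only increase the Hellinger distance.

In random order, the remaining $l+1$ values have density $(l+1)^{-1}\sum_j(B_z/Q)(Y_j)\ge\gamma$ with respect to $Q^{\otimes(l+1)}$, where $z$ is $z_i$ or $z_i'$. The difference of the two densities is an average of independent centered terms. By (3), the conditional squared Hellinger distance is at most

$$
\frac1{4\gamma(l+1)}\sum\frac{(B_{z_i}-B_{z_i'})^2}{Q}\lesssim\frac{\varrho}{l+1}.
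$$

Finally, $l\sim\mathrm{Bin}(k-1,\gamma)$ gives $\mathbb E(l+1)^{-1}\le1/(\gamma k)$. ∎

### A.2 Proof of Proposition 3

We may work with the unshuffled graphs. We first analyze Algorithm 1 with independent binomial degrees, and then couple these to the true degrees.

We need two elementary facts. By induction,

$$
0\le1-\prod_jz_j\le\sum_j(1-z_j)\qquad\text{for }z_j\in[-1,1]. \tag{4}
$$

Next, if $\mathcal Y$ is an interval of integers, $0<\theta\le1$, and $X$ is a uniform state, then

$$
\mathbb P\big(\mathrm{Bin}(M,\theta X)\in\mathcal Y\big)\lesssim\frac{|\mathcal Y|}{\theta(M+1)}+\frac1N . \tag{5}
$$

Indeed, the beta integral gives $\int_0^1\mathbb P(\mathrm{Bin}(M,\theta x)=y)\,dx\le1/(\theta(M+1))$. The function $x\mapsto\mathbb P(\mathrm{Bin}(M,\theta x)\in\mathcal Y)$ has total variation at most 2, so passing from its integral to its average over states costs $O(1/N)$.

**Lemma 1.** *Let $\mathbf X_u$ list the positions of finitely many independent Atlanta walks. Given the paths, let $W_u$ be independent random vectors, the law of $W_u$ being a fixed function of $\mathbf X_u$. Put $\phi(\mathbf x)=\mathbb E[W_u\mid\mathbf X_u=\mathbf x]$. Let $\mathsf d_j\phi$ be the increment of $\phi$ when coordinate $j$ moves up one state, taken as zero at the top state. Then*

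$$
\mathbb E\Big\|\frac1L\sum_{u=t}^{t+L-1}(W_u-W_{u-L})\Big\|^2\le\frac2L\mathbb E\|W_t\|^2+L\sum_j\mathbb E\|\mathsf d_j\phi(\mathbf X_t)\|^2 .
$$

*Proof.* The first term bounds the expected conditional variance given the paths. For the conditional mean, let $\mathcal L_j$ act on coordinate $j$. These operators commute, so (4) gives

$$
\mathbb E\|\phi(\mathbf X_u)-\phi(\mathbf X_{u-L})\|^2=2\Big\langle\phi,\Big(I-\prod_{u-L<s\le u}\prod_j(I-p_s\mathcal L_j)\Big)\phi\Big\rangle\le L\sum_j\langle\phi,\mathcal L_j\phi\rangle .
$$

Now use $\langle\phi,\mathcal L_j\phi\rangle=\mathbb E\|\mathsf d_j\phi\|^2$ and convexity. ∎

Put $b=\lambda w$. For large $C_0$, the choice of $K_0$ gives

$$
1/n\le w\le v\le1,\qquad b\ge1,\qquad b^2\gtrsim nv,\qquad n\ge C_0 .
$$

Also $a\lesssim v$, because $v\ge c_A/2$ when $a>0$. The supports of the $f_k$ have length $2b$, have bounded overlap, and lie below $\lambda(a+v+w)\lesssim nv$. If $\nabla$ is the forward difference on the integers, then $|\nabla^jf_k|\lesssim b^{-j}$ for $j=0,1,2$.

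**Step 1: the mean for binomial degrees.** Let $\theta_0=\mathbb EX^2/(2\mu)\in[\mu/2,1/2]$, $n^*=\lceil\lambda/\theta_0\rceil\le n$ and $\theta=\lambda/n^*$. Replace the degrees by conditionally independent variables $D_u^{*i}\sim\mathrm{Bin}(n^*,\theta X_u^i)$, and mark the resulting statistics with a star.

Let $c_u=1/L$ for $t\le u<t+L$ and $c_u=-1/L$ for $t-L\le u<t$. Then $\Delta_t^*$ is the sum (pooled case) or concatenation (seeded case) of $n'$ independent copies of

$$
U=\sum_uc_u\chi_uf(D_u^*).
$$

The marginals are constant in time, so $\mathbb EU=0$. Define

$$
\bar f(x)=\tfrac12\mathbb Ef(\mathrm{Bin}(n^*,\theta x)),\quad \mathcal E=\langle\bar f,\mathcal L\bar f\rangle,\quad g_t=\frac Lv\mathbb E\|U\|^2,\quad\Gamma=\frac{2L\mathcal E}v .
$$

The derivatives of $\bar f$ are

$$
\bar f^{(j)}(x)=\frac{\theta^jn^*!}{2(n^*-j)!}\,\mathbb E\nabla^jf(\mathrm{Bin}(n^*-j,\theta x)).
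$$

For a unit vector $z$ we have $\sum_y\langle z,\nabla^jf(y)\rangle^2\lesssim b^{1-2j}$. So (5), Jensen's inequality and the beta integral give

$$
\mathbb E\langle z,f(D^*)\rangle^2\lesssim w,\qquad\int_0^1\langle z,\bar f^{(j)}\rangle^2\lesssim w^{1-2j}\ \ (j=1,2),\qquad\sup\|\bar f'\|\lesssim\frac1w . \tag{6}
$$

We claim that

$$
\mathcal E\asymp\frac v{\ell^2},\qquad\langle\mathcal L\bar f,\mathcal L\bar f\rangle\lesssim\frac v{\ell^4}+\frac v{K_0\ell^3}. \tag{7}
$$

The upper bounds follow from (6). Indeed, $\mathcal E\lesssim\delta^2\int\|\bar f'\|^2$. In the second quantity, the interior states contribute $O(\delta^4\int\|\bar f''\|^2)$ and the two end states contribute $O(N^{-1}\ell^{-2})$.

For the lower bound, note that $D^*/\lambda$ has mean $x$ and variance at most $4w^2/(C_0\mu)$ at any state $x\le a+v$. For large $C_0$, the function $2\bar f_k$ is therefore at least $3/4$ at $a+kw$ and at most $1/4$ at $a+(k-1)w$. These states are $\ell$ bonds apart. Cauchy–Schwarz gives $\mathcal E\ge K_0/(16N\ell)\asymp v/\ell^2$. This proves (7), and hence $\Gamma\asymp L/\ell^2$.

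Now expand

$$
\mathbb E\|U\|^2=\frac1L\mathbb E\|f(D^*)\|^2+2\sum_{u<u'}c_uc_{u'}\langle\bar f,T_{p_{u+1}}\cdots T_{p_{u'}}\bar f\rangle .
$$

Differentiating in $p_s$ keeps the terms with $u<s\le u'$ and replaces $T_{p_s}$ by $-\mathcal L$. By (4), the product $\Pi$ of the at most $2L-2$ other factors satisfies $0\preceq I-\Pi\preceq(L-1)\mathcal L$. Moreover,

$$
\sum_{u<s\le u'}c_uc_{u'}=-\Big(1-\frac{|s-t|}L\Big)^2,\qquad\sum_{u<s\le u'}|c_uc_{u'}|\le1 .
$$

So the left side of (2) is at most $2(L/v)(L-1)\langle\mathcal L\bar f,\mathcal L\bar f\rangle$, and (7) proves (2).

**Step 2: the variance for binomial degrees.** Apply Lemma 1 to $\langle z,\chi_uf(D_u^*)\rangle$. By (6) and $L\le\ell$,

$$
\|\operatorname{Cov}U\|_2\lesssim w/L+Lw/\ell^2\lesssim w/L .
$$

Hence $\|\operatorname{Cov}U\|_F^2\lesssim vw/L^2$ and $g_t\lesssim1$. Choose $C_1$ larger than this bound on $g_t$.

We next show that $\mathbb E\|U\|^4\lesssim v/L^2$. Put

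$$
\omega=\mathbb P\big(\mathrm{Bin}(n^*-1,\theta(X_t-w)_+)\le\lambda(a+v+w)\,\big|\,X_t\big).
$$

By (5), $\mathbb E\omega\lesssim v+\ell/N\lesssim v$. During the times involved, the walk stays within $w$ of $X_t$. On that range, $\mathbb P(f(D^*)\ne0)\le\omega$ and $\|\bar f'\|\lesssim\omega/w$.

Given the path, $U-\sum_uc_u\bar f(X_u)$ is a sum of $2L$ independent centered vectors with fourth moments $O(\omega/L^4)$. Its fourth moment is therefore $O(\omega/L^2)$. Unfolding gives $\mathbb E[|X_u-X_t|^4\mid X_t]\lesssim\delta^4L^2$. So the remaining part, $\sum_uc_u(\bar f(X_u)-\bar f(X_t))$, has conditional fourth moment $O(\omega L^2/\ell^4)=O(\omega/L^2)$. This proves the bound on $\mathbb E\|U\|^4$.

Since the copies of $U$ are independent and centered,

$$
\operatorname{Var}\|\Delta_t^*\|^2\le n'\,\mathbb E\|U\|^4+2n'^2\|\operatorname{Cov}U\|_F^2 ,
$$

and the last term is absent in the seeded case. In both cases, $R_t^*=L\|\Delta_t^*\|^2/(n'v)$ has mean $g_t$ and variance $O(1/K)$.

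**Step 3: the coupling.** Fix a time and omit it from the notation. Let $\mathcal F$ consist of the coins, the reference positions, and the edges among references. Let $S$ and $S_2$ be the sums of $X^j$ and $(X^j)^2$ over the references.

Given $\mathcal F$, let $\pi$ be the law of a sum of independent $\mathrm{Bernoulli}(\rho X^j)$ variables over the references. It has mean $\rho S$ and variance $\rho S-\rho^2S_2$. The probe degrees can be generated independently by drawing $M\sim\pi$ and then $D^i\sim\mathrm{Bin}(M,X^i)$. The starred degrees arise in the same way from $M^*\sim\pi^*=\mathrm{Bin}(n^*,\theta)$.

The sums $S$ and $S_2$ have means $2\lambda$ and $4\lambda\theta_0$, and variances $O(n)$. Also $\mathbb E(\hat S^2-S^2)^2\lesssim n^2$. On $\{S\ge\lambda\}$, whose complement has probability at most $e^{-cn}$,

$$
|\rho S-\lambda|\le|S-\hat S|\le|S^2-\hat S^2|/\lambda .
$$

It follows that $\mathbb E(\rho S-\lambda)^2\lesssim1$, and then that $\mathbb E(\rho-\frac12)^2\lesssim1/n$. The variance of $\pi$ thus differs from the variance $\lambda(1-\theta)\asymp n$ of $\pi^*$ by $O(\sqrt n)$ in $L^2$. So both the means and the standard deviations of $\pi$ and $\pi^*$ differ by $O(1)$ in $L^2$.

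We use the following theorem of Rio (2009); see also Bobkov (2013). If $\xi_j$ are independent and centered with total variance $\sigma^2>0$, then the squared quadratic Wasserstein distance between $\sum_j\xi_j$ and $\mathcal N(0,\sigma^2)$ is at most $C\sigma^{-2}\sum_j\mathbb E\xi_j^4$, with $C$ universal. For centered Bernoulli variables this bound is at most $C$. By the triangle inequality, the quantile coupling of $\pi$ and $\pi^*$ satisfies

$$
\mathbb E(M-M^*)^2\lesssim1. \tag{8}
$$

Draw such a pair independently for each probe $i$. Let $D^i$ and $D^{*i}$ be the sums of the first $M$ and the first $M^*$ terms of one sequence of $\mathrm{Bernoulli}(X^i)$ variables. Do this independently at each time, given the paths. Both families of degrees then have their required joint laws.

We also need tail bounds. For any reference positions in $[0,1]$ with $S\ge\lambda$, Hoeffding's inequality gives $\hat S\le2S$, and hence $\rho S\ge\lambda/2$, outside an event of probability $e^{-cn^2}$. Further applications of the same inequality give

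$$
\mathbb P(M<\lambda/4\mid\chi,\mathbf X)\le Ce^{-cn}\ \text{ if }S\ge\lambda,\qquad\mathbb P(S<\lambda+1)+\mathbb P(M^*<\lambda/4)\le Ce^{-cn}. \tag{9}
$$

**Step 4: the coupling error.** Put $\mathcal M=n'v/K$, which equals $nw\ge1$ in the pooled case and $1$ in the seeded case. For vectors $\eta_i$ indexed by the probes, let $[\eta_i]$ denote their sum or their concatenation over seeds, as in the definition of $Z$. If the $\eta_i$ are i.i.d. given $\mathcal F$, expanding the square shows that

$$
\mathbb E\|\eta_i\|^2\lesssim\epsilon,\quad\mathbb E\|\mathbb E[\eta_i\mid\mathcal F]\|^2\lesssim w\epsilon\quad\Longrightarrow\quad\mathbb E\|[\eta_i]\|^2\lesssim n\mathcal M\epsilon . \tag{10}
$$

Take $\eta_i=f(D^i)-f(D^{*i})$. Given $\mathcal F$ and values $M,M^*\ge\lambda/4$, each coordinate of $\eta_i$ is $O(|M-M^*|/b)$. By (5), it is nonzero with probability $O(w)$. By (8) and (9), the hypotheses of (10) hold with $\epsilon=1/n$, since $K_0w/b^2\lesssim1/n$. Therefore

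$$
\mathbb E\|Z-Z^*\|^2\lesssim\mathcal M .
$$

Now let $\phi(\mathbf x)=\mathbb E[Z-Z^*\mid\mathbf X=\mathbf x]$. We claim that, for every $j$,

$$
\mathbb E\|\mathsf d_j\phi\|^2\lesssim\frac{\delta^2n\mathcal M}{b^2}\asymp\frac{\mathcal M}{n\ell^2}. \tag{11}
$$

By Jensen's inequality we may condition on the coins as well. Define

$$
V(y,x)=\mathbb Ef(\mathrm{Bin}(y+1,x))-\mathbb Ef(\mathrm{Bin}(y,x))=x\,\mathbb E\nabla f(\mathrm{Bin}(y,x)).
$$

*Suppose $j$ is a probe.* Only its own term changes. With $Y\sim\mathrm{Bin}(y,x)$,

$$
\|\partial_xV(y,x)\|=\big\|\mathbb E[\nabla f(Y)+Y\nabla^2f(Y-1)]\big\|\lesssim\frac1b+\frac{nv}{b^2}\lesssim\frac{\sqrt n}b .
$$

The increment is thus at most $C\delta\sqrt n\,b^{-1}\,\mathbb E[|M-M^*|\mid\chi,\mathbf X]$, and (8) gives (11).

*Suppose $j$ is a reference.* The starred mean does not change. By summation by parts, the increment is

$$
\sum_{y=0}^{n}\gamma_y\,[V(y,X^i)],
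$$

where $\gamma_y$ is the change in $\mathbb P(M>y\mid\chi,\mathbf X)$. The $\gamma_y$ do not depend on the probe positions.

Raising $X^j$ by $\delta$ adds at most $n\delta$ reference edges on average, and each alters $\rho$ by at most $\lambda^{-2}$. The old and new values of $M$ can therefore be coupled at mean distance at most $\delta+n^2\delta\lambda^{-2}$. Hence $\sum_y|\gamma_y|\lesssim\delta$.

For $y\ge\lambda/4$, (5) shows that (10) applies to $V(y,X^i)$, conditionally on $\mathcal F$, with $\epsilon=b^{-2}$. By Minkowski's inequality, these terms contribute $O(\delta^2n\mathcal M/b^2)$.

For $y<\lambda/4$, the probability $\mathbb P(M\le y\mid\chi,\mathbf X)$ is a polynomial of degree at most $n$ in $X^j\in[0,1]$. Markov's inequality for polynomials bounds its derivative by $2n^2$ times its supremum. By (9),

$$
|\gamma_y|\le2n^2\delta\big(Ce^{-cn}+\mathbf 1\{S<\lambda+1\}\big).
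$$

Since $\|[V(y,X^i)]\|\lesssim n/b$, these terms contribute $O(\delta^2/b^2)$. This proves (11).

Lemma 1 now gives $\mathbb E\|\Delta_t-\Delta_t^*\|^2\lesssim\mathcal M(1/L+L/\ell^2)\lesssim\mathcal M/L$. Consequently

$$
\mathbb E(R_t-C_1\wedge R_t^*)^2\le\frac{4C_1L}{n'v}\,\mathbb E\|\Delta_t-\Delta_t^*\|^2\lesssim\frac1K .
$$

Since $g_t\le C_1$, Step 2 completes the proof. ∎

### A.3 Proof of the upper bounds in Theorems 1 and 2

First consider the default choice of $\ell$. If no $K_0\ge1$ qualifies, then either $a=0$ and $n\lesssim N$, or $a>0$ and $n\lesssim1$. In both cases $\mathcal I\lesssim1$, and in the second also $n_0+N_*\lesssim1$, so the bounds are trivial. Otherwise:

- If $a=0$, then $\ell=1$, $v\asymp1\wedge r$ and $K\asymp(n_0+N)(1\wedge r)$.
- If $a>0$, then $\ell\asymp1\vee r^{-1/2}$, $K_0\asymp N_*$ and $K\asymp n_0+N_*$.

For $L=1$, Proposition 3 gives $\mathbb E(\hat p_t-p_t)^2\lesssim\ell^4/K\lesssim m^2/\mathcal I$. The loss in Theorem 1 is at most $m^{-1}\sum_t(\hat p_t-p_t)^2\le1$. This proves the upper bound in Theorem 1.

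For localization, $L\asymp\ell\wedge m$, and so $K\Gamma^2\asymp\mathcal I$. We show, also for the tuning of part (iii), that

$$
\mathbb P(|\hat\tau-\tau|\ge h)\lesssim\frac1{\kappa^2K\Gamma^2(h\wedge L)^2}. \tag{12}
$$

Assume $q>p$; the other case follows by changing signs. If $c_1\le\beta/4$, then $2L\le\tau\le m-2L+1$. So $g_{t_-}$ involves only $p$, and $g_{t_+}$ involves only $q$. Let $\bar g$ be their average.

Integrate (2). For $i\ge1$, both $g_{\tau+i}-\bar g$ and $\bar g-g_{\tau+1-i}$ have main term

$$
\Gamma\kappa\Big(\frac12+\sum_{j=1}^{i-1}(1-j/L)_+^2\Big)\ge\frac{\Gamma\kappa(i\wedge L)}6 .
$$

The error is at most $C\Gamma\kappa L(L-1)(\ell^{-2}+(K_0\ell)^{-1})$. Its first part is at most $\Gamma\kappa/12$ for small $c_1$. Its second part vanishes if $L=1$ and is $O(1/K_0)$ otherwise. When $L>1$, either $K=K_0$ (part iii) or $K_0\asymp\sqrt n$ and $K\lesssim n$. So this part is $O(K^{-1/2})$, and both differences are at least

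$$
\Gamma\kappa(i\wedge L)/12-CK^{-1/2}.
$$

Put $\epsilon_t=|R_t-g_t|$ and $\epsilon_*=\epsilon_{t_-}+\epsilon_{t_+}+2CK^{-1/2}$. The sign $\varsigma$ can be wrong only if $\epsilon_*\ge\Gamma\kappa L/6$. If it is right and $\hat\tau=\tau+k$ with $k\ge h$, then $\sum_{i=1}^k(R_{\tau+i}-\bar R)\le0$. This forces

$$
\epsilon_*+\frac1k\sum_{i=1}^k\epsilon_{\tau+i}\ge\frac{\Gamma\kappa(k\wedge L)}{24}.
$$

On each dyadic range of $k\le L$, the maximum of the left side has second moment $O(1/K)$. The same holds on the whole range $k>L$. Indeed, $(\epsilon_{\tau+L+i})_{i\ge1}$ is a segment of a stationary sequence. By the maximal ergodic inequality, the supremum of its running averages has $L^2$ norm at most twice that of one term.

Apply Chebyshev's inequality on each range and sum the geometric series. The event $\hat\tau\le\tau-h$ is handled in the same way with time reversed. This proves (12).

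Taking $h=1$ gives the first claim of Theorem 2(i). For the second, we may assume $h\le m$. If $m\le\ell$, then $h\wedge L\asymp h$. If $m>\ell$, then $K\Gamma^2L^2\asymp K\asymp n_0+N_*$. In either case (12) gives the claim.

For part (iii), again assume $h\le m$, so that $L\asymp\ell=h$. Since $h\le N/\sqrt n$, $K_0$ is the integer part of a number of order $nh/N$. The bound is trivial if $K_0=0$, and it is (12) otherwise. ∎

### A.4 Proof of the lower bounds in Theorems 1 and 2

Allow arbitrary rates $p_2,\dots,p_m\in[\beta,\frac12-\beta]$, and fix $t\ge2$. We bound $\partial\,\mathbb P(E)/\partial p_t$ uniformly over events $E$ determined by the shuffled series.

**Step 1: representing the derivative.** Let $\mathbf 1_e$ be the indicator vector of a bond $e$. The matrix $T_{p_t}-\beta\sum_e\mathbf 1_e\mathbf 1_e^\top$ has nonnegative entries. We may therefore generate each pair $(X_{t-1}^i,X_t^i)$ as follows.

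- For each bond $e$, with probability $4\beta/N$ the vertex is *active* with type $e$. Independent uniform signs $\sigma_i^-$ and $\sigma_i^+$ then select the lower or upper end of $e$ at times $t-1$ and $t$.
- Otherwise the pair is drawn from the residual law, and the pair itself is the vertex's type.

The derivative in $p_t$ of the law of the pair is $-\mathcal L/N$. Each bond contributes to $\mathcal L$ the $2\times2$ block with entries $\sigma^-\sigma^+$. Given the pair, the law of the rest of the path does not involve $p_t$. Hence

$$
\frac{\partial\,\mathbb P(E)}{\partial p_t}=-\frac1\beta\,\mathbb E\Big[\mathbf 1_E\sum_{i\text{ active}}\sigma_i^-\sigma_i^+\Big].
$$

Condition on the types, and divide the vertices into groups according to a rule that depends only on the types. Each seed and each inactive vertex forms its own group. Let $H$ record the multiset $\{Y_u^i:i\in G\}$ for every group $G$ and every time $u$. By Proposition 1, the shuffled series can be generated from the types and $H$.

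Given the types, distinct groups are independent. Within a group, the variables before time $t$ are independent of those from time $t$ onward. Let $\hat\sigma_i^-$ and $\hat\sigma_i^+$ be the conditional means of $\sigma_i^-$ and $\sigma_i^+$ given the earlier and the later multisets of the group, respectively. Then

$$
\Big|\frac{\partial\,\mathbb P(E)}{\partial p_t}\Big|\le\frac{\mathbb E|\Xi|}\beta,\qquad\Xi=\sum_{i\text{ active}}\hat\sigma_i^-\hat\sigma_i^+ . \tag{13}
$$

For an active group $G$, let $\Sigma_G^\pm$ be the covariance matrix of $(\hat\sigma_i^\pm)_{i\in G}$ given the types. These vectors are centered and independent, so

$$
\mathbb E\,\Xi^2=\mathbb E\sum_G\operatorname{tr}(\Sigma_G^-\Sigma_G^+)\le\frac12\,\mathbb E\sum_G\Big(\operatorname{tr}\big[(\Sigma_G^-)^2\big]+\operatorname{tr}\big[(\Sigma_G^+)^2\big]\Big). \tag{14}
$$

By time reversal it suffices to treat $\Sigma=\Sigma_G^+$. Members of $G$ with the same type are exchangeable, so they have the same $\hat\sigma_i^+$. The rank of $\Sigma$ is therefore at most the number of bonds occupied by $G$. Revealing the labels can only increase the covariance of a conditional mean, so $\Sigma\preceq\operatorname{diag}(\Sigma_{\{i\}}^+)_{i\in G}\preceq I$.

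**Step 2: bounding the spectrum.**

**Lemma 2.** *Let $J\ge1$ be an integer. Suppose all states within $J\wedge m$ steps of the bonds of $G$ lie in $[x_-,x_+]\subset(0,a+c_A]$, and put $\varrho=n\delta^2/x_-$. If $G$ is a singleton, let $\Upsilon=1$. Otherwise assume $\varrho\le1$ and let $\Upsilon=1+x_+\sqrt{n/x_-}$. Then*

$$
\operatorname{tr}\Big(\Sigma-\frac1{\beta J}\Big)_+\lesssim(J\wedge m)\,\varrho\,\Upsilon .
$$

*Proof.* Unfold each walk from time $t$, and continue it unobserved past time $m$ if necessary. A step equals $0$ with probability at least $\beta$, and equals $1$ with probability at least $\beta$. So, with probability $2\beta$, we may generate it as $(1+\varepsilon)/2$ for a fresh uniform sign $\varepsilon$. The starting index is the lower end of the bond plus $(1+\varepsilon_0)/2$, where $\varepsilon_0=\sigma_i^+$.

Let $\varepsilon_1,\dots,\varepsilon_M$ be the signs that vertex $i$ uses in its first $J$ steps, so that $M\sim\mathrm{Bin}(J,2\beta)$. Let $\xi_i$ be the average of $\varepsilon_0,\dots,\varepsilon_M$. The $\xi_i$ are independent and centered, with variance $\mathbb E(M+1)^{-1}\le1/(2\beta J)$. Thus

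$$
\Sigma\preceq\frac1{\beta J}I+2\Sigma',\qquad\Sigma'=\operatorname{Cov}\big((\mathbb E[\sigma_i^+-\xi_i\mid H])_{i\in G}\big).
$$

By monotonicity of eigenvalues, it remains to bound $\operatorname{tr}\Sigma'$.

Choose $\iota$ uniformly from $\{0,\dots,M\}$. Then $\mathbb E[\sigma_i^+-\xi_i\mid H]=\mathbb E[\varepsilon_0-\varepsilon_\iota\mid H]$. Exchanging $\varepsilon_0$ and $\varepsilon_\iota$ preserves the law of the construction. It moves the path of $i$ by at most one state, and only at times before $t+J$.

Condition on everything that determines the paths, except the order of these two signs. If the signs differ, there are two equally likely orders. Let $P$ and $P'$ be the corresponding laws of $H$. The posterior mean of $\varepsilon_0-\varepsilon_\iota$ has second moment

$$
2\sum\frac{(P-P')^2}{P+P'}\le4\,\mathsf h^2(P,P').
$$

Both laws are products over time, and $\mathsf h^2$ is subadditive over products. Jensen's inequality now gives

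$$
\operatorname{tr}\Sigma'\le4\sum_{t\le u<t+J,\ u\le m}\mathbb E\sum_{i\in G}\mathsf h^2(P_u,P_u^{(i)}).
$$

Here $P_u$ is the law of the multiset of $G$ at time $u$ given the realized paths, and $P_u^{(i)}$ is its law after the exchange for vertex $i$. Proposition 2 bounds each inner sum by $C\varrho\Upsilon$. ∎

For $0<z_0\le1$, every eigenvalue $y\in[0,1]$ satisfies $y^2\le2z_0^2+4\int_{z_0}^1(y-z)_+\,dz$. Suppose Lemma 2 applies, with the same $x_\pm$, for all $J\le2/(\beta z_0)$. Taking $J=\lceil1/(\beta z)\rceil$ under the integral gives

$$
\operatorname{tr}\Sigma^2\lesssim z_0^2\operatorname{rank}\Sigma+\varrho\,\Upsilon\log(1/z_0). \tag{15}
$$

**Step 3: the case $a>0$.** Take $x_-=a$ and $x_+=a+c_A$, so that $\varrho\asymp r$. For a singleton, use Lemma 2 with $J=\lceil r^{-1/2}\rceil$ or with $J\to\infty$. This gives

$$
\Sigma_{\{i\}}^\pm\lesssim\min\{1,\sqrt r,mr\}.
$$

The seeds therefore contribute $O(n_0\min\{1,r,m^2r^2\})$ to (14).

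Put all other active vertices in one group, for which $\operatorname{rank}\Sigma\le N$. If $\varrho>1$, then $r\gtrsim1$ and $\operatorname{tr}\Sigma^2\le N\lesssim N_*$. Otherwise $r\lesssim1$ and $\Upsilon\lesssim\sqrt n\lesssim N_*$, and there are two cases.

- If $m\le r^{-1/2}$, let $J\to\infty$ in Lemma 2. Then $\operatorname{tr}\Sigma^2\le\|\Sigma\|_2\operatorname{tr}\Sigma\lesssim m^2r^2N_*$.
- If $m>r^{-1/2}$, use (15) with $z_0=1\wedge r$. Then $\operatorname{tr}\Sigma^2\lesssim Nr^2+\Lambda rN_*\lesssim\Lambda rN_*$.

Thus $\mathbb E\,\Xi^2\lesssim\bar{\mathcal I}$.

**Step 4: the case $a=0$.** Put $\nu=n/N$ and $\bar\nu=1\vee\nu$. For each power of two $s<N$, let *layer* $s$ consist of the bonds $\{x_{k-1},x_k\}$ with $s\le k<2s$. If $s\ge4$ and $J\wedge m\le s/4$, we may take $x_-=s\delta/2$ and $x_+=3s\delta\wedge c_A$ for a group in this layer. Then $\varrho\asymp\nu/s$ and $\Upsilon\lesssim\sqrt{\bar\nu s}$.

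A singleton in layer $s$ satisfies

$$
\Sigma_{\{i\}}^\pm\lesssim d_s:=\min\big\{1,\sqrt{\nu/s},\,m\nu/s\big\}+1/s. \tag{16}
$$

This is trivial if $s<4$ or $s\le\nu$. Otherwise, the square-root bound follows from Lemma 2 with $J=\lceil\sqrt{s/\nu}\rceil\wedge(s/4)$. The bound involving $m$ follows with $J\to\infty$ if $m\le s/4$, and with $J=s/4$ if not.

Layer $s$ contains at most $n_0s/N$ seeds on average. Up to a constant, the seeds therefore contribute to (14) at most

$$
\frac{n_0}N\sum_ssd_s^2\lesssim\frac{n_0}N\Big(1+\sum_s\min\Big\{s,\nu,\frac{m^2\nu^2}s\Big\}\Big)\lesssim\frac{n_0}N+\Lambda n_0(1\wedge r)\lesssim\bar{\mathcal I}.
$$

In the middle sum, $O(\Lambda)$ layers have $\nu<s<N\wedge m^2\nu$, and the other terms form geometric series. The last inequality uses $n_0/N\le n_0\wedge\nu\le\mathcal I$.

Group the other active vertices by layer. The expected rank for layer $s$ is at most $s(1\wedge\nu)$. The layers with $s\le C\bar\nu$ thus contribute $O(\nu)$. For $s>C\bar\nu$, with $C$ large, apply (15) with $z_0=8\bar\nu/(\beta s)$ to obtain

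$$
\mathbb E\operatorname{tr}\Sigma^2\lesssim\nu\,\frac{\bar\nu}s+\nu\sqrt{\frac{\bar\nu}s}\,\log\frac s{\bar\nu}.
$$

These terms also sum to $O(\nu)$. The total rank of the groups is at most $N$, so their contribution is $O(N\wedge\nu)=O(N(1\wedge r))$. Again $\mathbb E\,\Xi^2\lesssim\bar{\mathcal I}$.

**Step 5: conclusion.** By (13), changing one rate $p_t$ by $\epsilon$ moves the law of the series by at most $C\epsilon\sqrt{\bar{\mathcal I}}$ in total variation. Moving $\tau$ by $h$ changes $h$ rates, each by $\kappa$. This proves Theorem 2(ii).

For Theorem 2(iii) we have $\nu\le1$. Make every vertex its own group. By (16), $d_s\lesssim1/s$ for $s\le1/\nu$, and $d_s^2\lesssim\nu/s$ for $s>1/\nu$. Layer $s$ contains at most $\nu s$ vertices on average. Bounding the lower layers in $L^1$ and the others in $L^2$ gives

$$
\mathbb E|\Xi|\lesssim\sum_{s\le1/\nu}\nu sd_s+\Big(\sum_{s>1/\nu}\nu sd_s^2\Big)^{1/2}\lesssim\nu\log N .
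$$

The claim follows from (13).

For Theorem 1, $m$ is fixed, so $\bar{\mathcal I}\asymp\mathcal I$. Fix an admissible $\tau$ and $q=\frac12-\beta$. Compare $p=\beta$ with $p=\beta+\epsilon$, where $\epsilon=c(1\wedge\mathcal I^{-1/2})$. If $c$ is small enough, depending on $m$, the two laws are within total variation distance $\frac12$.

The increment $|\psi_Z(2/m)-\psi_Z(1/m)|=p/m$ is invariant under translation and reflection, and it differs by $\epsilon/m$ between the two cases. Any value of $\hat\psi$ therefore has error at least $\epsilon/(4m)$ for one of the two mirrors. Under one of the two laws, such an error has probability at least $\frac14$. The minimax risk is thus at least $\epsilon^2/(64m^2)$. ∎

## References

Athreya, A., Lubberts, Z., Park, Y. and Priebe, C. E. (2025). Euclidean mirrors and dynamics in network time series. *J. Amer. Statist. Assoc.* arXiv:2205.06877.

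Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* 131.

Balle, B., Bell, J., Gascón, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. *CRYPTO*. arXiv:1903.02837.

Bernstein, G. and Sheldon, D. (2016). Consistently estimating Markov chains with noisy aggregate data. *AISTATS*. arXiv:1604.04182.

Bobkov, S. G. (2013). Entropic approach to E. Rio's central limit theorem for $W_2$ transport distance. *Statist. Probab. Lett.* 83, 1644–1648.

Chandrasekhar, S. (1943). Stochastic problems in physics and astronomy. *Rev. Modern Phys.* 15.

Chen, T., Lubberts, Z., Athreya, A., Park, Y. and Priebe, C. E. (2024). Euclidean mirrors and first-order changepoints in network time series. arXiv:2405.11111.

Chen, T., Sharifi Kiasari, M., Athreya, A., Yu, S., Park, Y., Priebe, C., Lyzinski, V. and Lubberts, Z. (2026). Vertex misalignment and changepoint localization in network time series. arXiv:2604.20072.

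Dan, S. (2026). Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.

Ezoe, H. and Hisano, R. (2026). Multiscale Euclidean network trajectories: second-moment geometry, attribution, and change points. arXiv:2605.04589.

Feldman, V., McMillan, A. and Talwar, K. (2021). Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. *FOCS*. arXiv:2012.12803.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* 5.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* 119.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

Li, E., Cheng, W. and Wong, J. (2026). Learning near-identity transport from unlabelled particle snapshots. arXiv:2612.34155.

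Madrid Padilla, O. H., Yu, Y. and Priebe, C. E. (2022). Change point localization in dependent dynamic nonparametric random dot product graphs. *J. Mach. Learn. Res.* 23. arXiv:1911.07494.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. Henri Poincaré Probab. Stat.* 45, 802–817.
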